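# Online Distributed Optimization on Decision-Dependent Networks: Social Regret, Costly Contact, and the Exponent 3/5

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies online distributed optimization when the communication graph is determined by the agents' own decisions, as it is for robots that must break formation to come within radio range. We determine the minimax social regret, up to logarithmic factors, for every network whose links are closed conditions on pairs of positions. Against an environment that observes past decisions, the regret over $T$ rounds is $T^{1/2}$, $T^{3/5}$, $T^{2/3}$ or $T$, and three graphs read off the geometry decide which. The exponent $3/5$ arises when agents can reach one another without an appointment, but only at a cost. It is attained by a secret random plan that each agent may veto, so that silence carries the information needed to learn. We also classify the regret of deterministic algorithms and the regret against oblivious environments. The results are applied to formation acquisition and to event-triggered communication.

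## I. Introduction

Teams of robots and sensors often have to track a common decision while each member meets its own constraints and observes its own costs. Hosseini, Chapman and Mesbahi [1] model this task as

$$\min_{x\in\chi,\;y_i\in Y}\ \frac1n\sum_{t=1}^T\sum_{i=1}^n\big(f_{i,t}(x)+\phi_i(y_i)\big)\quad\text{s.t.}\quad A_ix+B_iy_i=c_i, \tag{1}$$

where $f_{i,t}$ is revealed to agent $i$ after its decision in round $t$. Their online distributed ADMM has social regret $O(\sqrt T)$ on a fixed strongly connected graph. They apply it to robots with positions $y_i$ in a formation with centroid $x$. They then ask about time-varying networks, and about which network characteristics are favorable.

Much is now known when the graph is prescribed. Wan *et al.* [2] found the optimal dependence on the spectral gap up to logarithmic factors, and recent work treats delayed feedback [3] and communication-efficient protocols [4]. Regret $O(\sqrt T)$ also holds on graph sequences that are assumed to be connected over bounded time windows [5], [6].

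For robots, however, the positions $y_i$ determine the graph, and the desired formation may be disconnected. Lobel *et al.* [7] proved convergence for static optimization with state-dependent links. The robotics literature either maintains connectivity [8] or restores it intermittently [9]. A related choice arises in event-triggered optimization [10], where an agent decides whether a transmission is worth its cost. To our knowledge, the minimax regret has not been determined when agents create their own links and pay for doing so.

Earlier work suggests that costly contact should lead to regret $T^{2/3}$. With $N$ communication rounds at given times, the regret is $\Omega(T/\sqrt N)$ [11], and $T/\sqrt N+N$ is at least of order $T^{2/3}$. See [12] for related trade-offs with expert advice. An adaptive environment forces the same bound on a learner that changes its decision $N$ times [13]. Moreover, the classifications of finite partial monitoring games [14] and of feedback graphs [15] contain no exponent strictly between $1/2$ and $2/3$.

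This paper makes two contributions. First, we show that this expectation fails. A disconnected formation of freely moving robots has minimax social regret $T^{3/5}$, up to logarithmic factors. Second, we classify all networks with pairwise link rules, directed or not. Only the exponents $1/2$, $3/5$, $2/3$ and $1$ occur.

Our algorithms use rejection sampling, as do the lazy online methods of [16]–[18]. Those methods retain a single decision, which an adaptive environment can observe and exploit. Ours retain a sequence of future decisions that it has not seen. The $T^{3/5}$ lower bound combines the cut-and-paste argument of communication complexity [19] with an environment that runs its own no-regret algorithm against the team.

Section II collects notation and standard facts, and §III states the problem. The classification is proved in §IV and applied in §V. Section VI concludes, and the supporting lemmas are in §VII.

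## II. Background and Preliminaries

Norms are Euclidean. An arc $(i,j)$ of a directed graph carries information from $i$ to $j$. A *collector* is a node that can be reached from every node. A graph is strongly connected if every node is a collector.

A nonempty set of nodes is *closed* if no arc leaves it. A graph that is not strongly connected has a closed proper subset. A graph with no collector has two disjoint closed sets, namely two terminal strongly connected components.

For a distribution $q$ and a function $w$ on a finite set $\mathcal N$, let $\langle q,w\rangle$ be the mean of $w$. The *tilt* $q^w$ is the distribution proportional to $qe^{-w}$. Since $q^w\ge e^{\min w-\max w}q$, the total variation distance satisfies

$$d_{\rm TV}(q,q^w)\le\max w-\min w. \tag{2}$$

We use two standard facts about exponential weights [20, Ch. 2]. If $\ell$ has values in $[0,1]$, then

$$\langle q,\ell\rangle\le-\tfrac1\eta\ln\langle q,e^{-\eta\ell}\rangle+\tfrac\eta8. \tag{3}$$

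If $p_k\propto\exp(-\eta\sum_{k'<k}\ell_{k'})$ for arbitrary functions $\ell_k$, then

$$-\sum_k\tfrac1\eta\ln\langle p_k,e^{-\eta\ell_k}\rangle\le\min_{\mathcal N}\sum_k\ell_k+\frac{\ln|\mathcal N|}{\eta}. \tag{4}$$

Finally, let $V$ be a sum of independent variables in $[0,b]$, with variance at most $\nu^2$. Bernstein's inequality [21, Ch. 2] gives, for either sign,

$$\Pr\big(\pm(V-\mathbb EV)>2\nu\sqrt{\ln T}+b\ln T\big)\le T^{-2}. \tag{5}$$

## III. Problem Statement

There are $n\ge2$ agents. They know the horizon $T$ and the following *geometry*.

- The global decision lies in a compact convex set $\chi\subset\mathbb R^d$ of diameter $D>0$.
- The position of agent $i$ lies in a compact subset $Y_i$ of a Euclidean space.
- Agent $i$ has a continuous penalty $h_i:\chi\times Y_i\to[0,h_{\max}]$. Its set of *stations* $Y_i^0(x)=\{y:h_i(x,y)=0\}$ is nonempty for every $x$.
- Each ordered pair of agents has a compact, possibly empty, link set $C_{ij}\subseteq Y_i\times Y_j$.

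For radios of range $r$, the link set is $C_{ij}=\{(y_i,y_j):\|y_i-y_j\|\le r\}$.

In round $t$, agent $i$ chooses $x_{i,t}\in\chi$ and $y_{i,t}\in Y_i$. At the same time, the environment chooses convex $L$-Lipschitz costs $f_{i,t}:\mathbb R^d\to\mathbb R$. Agent $i$ then observes $f_{i,t}$. Finally, $j$ receives a message from $i$ whenever $(y_{i,t},y_{j,t})\in C_{ij}$. Agents learn nothing else. They may share random bits, and we place no limit on message length, computation, or movement between rounds.

An *adaptive* environment may use all earlier decisions $(x_{i,s},y_{i,s})$, but it does not see the agents' random bits or messages. An *oblivious* environment fixes all costs in advance.

### A. Social Regret

Let $f_t=\frac1n\sum_if_{i,t}$ and let $\rho\in(0,1]$. The social regret is $R_T=\max_jR_{j,T}$, where

$$R_{j,T}=\sum_{t=1}^T\Big(f_t(x_{j,t})+\frac\rho n\sum_{i=1}^nh_i(x_{j,t},y_{i,t})\Big)-\min_{x\in\chi}\sum_{t=1}^Tf_t(x). \tag{6}$$

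The minimax regret is the infimum over algorithms of the supremum of $\mathbb ER_T$ over environments. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $L$ and the geometry, but not on $T$ or $\rho$. We may therefore assume that $T$ is large.

For $\phi_i=0$ and $h_i=\frac12\|A_ix+B_iy-c_i\|^2$, this is the social regret of [1] with one change. There, the squared residual of agent $i$ is evaluated at its own copy $x_{i,t}$. We evaluate it at $x_{j,t}$, since otherwise a robot could avoid the formation penalty by altering its copy.

Our upper bounds also cover convex Lipschitz $\phi_i$ for fixed $\rho$. One adds $\min_y\{\phi_i(y)+\frac\rho2\|A_ix+B_iy-c_i\|^2\}$ to $f_{i,t}$ and takes the excess over this minimum as $\rho h_i$.

### B. Three Graphs

The classification depends on who must leave a station to create a link.

- The *free graph* $\mathcal G_{\rm f}(x)$ has the arc $(i,j)$ if $C_{ij}$ meets $Y_i^0(x)\times Y_j^0(x)$. Neither agent has to leave.
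- The *visit graph* $\mathcal G_{\rm v}(x)$ has the arc $(i,j)$ if $C_{ij}$ meets $Y_i\times Y_j^0(x)$. The receiver can stay.
- The *meeting graph* $\mathcal G_{\rm m}$ has the arc $(i,j)$ if $C_{ij}\ne\emptyset$.

Since $\mathcal G_{\rm f}(x)\subseteq\mathcal G_{\rm v}(x)\subseteq\mathcal G_{\rm m}$, every geometry has exactly one of the following types.

1. Every free graph is strongly connected.
2. Every visit graph is strongly connected and every free graph has a collector, but some free graph is not strongly connected.
3. Every visit graph is strongly connected, but some free graph has no collector.
4. The meeting graph is strongly connected, but some visit graph is not.
5. The meeting graph is not strongly connected.

Type 2 occurs only with asymmetric links.

## IV. Main Result

**Theorem 1.** *For every geometry, the minimax social regret has the following order.*

| Type | Randomized algorithm, adaptive environment | Deterministic algorithm | Randomized algorithm, oblivious environment |
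|---|---|---|---|
| 1 | $\sqrt T$ | $\sqrt T$ | $\sqrt T$ |
| 2 | $\sqrt T$ † | $\sqrt T+\rho^{1/3}T^{2/3}$ | $\sqrt T$ † |
| 3 | $\sqrt T+(\rho T)^{3/5}$ † | $\sqrt T+\rho^{1/3}T^{2/3}$ | $\sqrt T$ † |
| 4 | $\sqrt T+\rho^{1/3}T^{2/3}$ | $\sqrt T+\rho^{1/3}T^{2/3}$ | $\sqrt T$ † |
| 5 | $T$ | $T$ | $T$ |

*Each entry is a lower bound up to a constant factor. It is an upper bound up to a constant factor, or up to a factor $O(\ln^2T)$ if marked †.*

The theorem follows from Theorems 2 and 3, Proposition 4, and Theorem 5. The upper bound for Type 5 is attained by staying at a fixed point.

The exponent $3/5$ has a short explanation. Suppose the agents agree on $W$ independent samples from the exponential weights distribution, to be played in turn. One update changes that distribution by about $\eta$, but it changes the law of the whole list by only about $\eta\sqrt W$. An agent can therefore impose its update by rejecting the list with about that probability. Rejections and renewals of the list then occur at rate $\eta\sqrt W+1/W$, which is $\eta^{2/3}$ for the best $W$. Balancing $1/\eta$ against $\rho T\eta^{2/3}$ gives $(\rho T)^{3/5}$.

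We now make this scheme precise. Fix a $(D/T)$-net $\mathcal N\subset\chi$ with $\ln|\mathcal N|=O(\ln T)$. Divide time into *slots* $k=0,\dots,K-1$ of $m=3n^2$ rounds, padding with zero costs if necessary. On $\mathcal N$, define the $[0,1]$-valued functions

$$\ell_{i,k}=\frac1{mLD}\sum_{t\in\text{slot }k}\Big(f_{i,t}-\min_\chi f_{i,t}\Big),\qquad \ell_k=\frac1n\sum_i\ell_{i,k}.$$

Lemma 6 provides three procedures, each taking $n^2$ rounds. A *meeting* pools all information. A *collection*, available in Type 2, brings all information to one agent at no penalty. A *veto broadcast* conveys one bit to everyone, at no penalty if there is no veto.

The agents hold a common *plan*, a list of points $X_t\in\mathcal N$, and all of them play $x_{i,t}=X_t$. Outside the three procedures they stay at their stations. Each entry of the plan has a *target law*, which depends only on past costs and need not be known to any single agent. The final target law for slot $k+1$ is denoted by $q_k$.

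> **Algorithm 1: Plan and Veto.** Play a fixed point in slot $0$. In slot $k$, do the following.
>
> **Renewal, if $W$ divides $k$.** Hold a meeting. Draw the entries of slots $k+1,\dots,k+W$ independently from $q_k$, which becomes their target law.
>
> **Test, otherwise.** A set $J$ of rounds in later slots has a common target law $q$, which is now changed to $q^w$.
>
> 1. A designated agent, who knows $w$ and two numbers $\theta$ and $\Lambda\ge0$, computes $V=\sum_{t\in J}w(X_t)$.
> 2. It accepts with probability $\min\{1,e^{\theta-\Lambda-V}\}$ and vetoes otherwise. The team runs a veto broadcast.
> 3. After a veto, the team holds a meeting and redraws the entries in $J$ independently from $q^w$.

The set $J$ depends only on $k$. The quantities $w,\theta,\Lambda$ depend only on $k$ and the costs before slot $k$. A test is *calibrated* if both of the following events have probability at most $T^{-2}$:

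- $V>\theta+\Lambda$, when the entries in $J$ are independent with law $q$;
- $V<\theta-\Lambda$, when they are independent with law $q^w$.

If all tests are calibrated, Lemma 8 shows that against every adaptive environment

$$\mathbb ER_T\le\sup\Big\{mLD\Big(\sum_{k\ge1}\langle q_{k-1},\ell_k\rangle-\min_{\mathcal N}\sum_k\ell_k\Big)+m\rho h_{\max}\Big(\frac KW+\sum_{\rm tests}\min\{1,2\Lambda\}\Big)\Big\}+O(1), \tag{7}$$

where the supremum is over cost sequences.

### A. Plan and Veto via Local Tests

In Type 3 the agents take turns testing the plan against their own costs.

**Theorem 2.** *In Type 3, there is an algorithm with*

$$\mathbb ER_T=O\big(\sqrt{T\ln T}+(\rho T\ln T)^{3/5}\big)$$

*against every adaptive environment.*

*Proof.* Let $0<\eta\le\sqrt{\ln T/T}$. Set $\omega=(\eta^2\ln T)^{1/3}\le1$ and $W=\lceil1/\omega\rceil$. The tester in slot $k$ is agent $i(k)=1+(k\bmod n)$. With $\ell_{i,k}=0$ for $k<0$, define

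$$g_k=\frac1n\sum_{k'=k-n}^{k-1}\ell_{i(k),k'},\qquad q_k\propto\exp\Big(-\eta\sum_{k'\le k}g_{k'}\Big).$$

The function $g_k$ has values in $[0,1]$ and is known to the tester.

In a test slot, let $J$ consist of all planned rounds after slot $k$, so that $|J|\le mW$. Take $q=q_{k-1}$ and $w=\eta g_k$. Let $\bar q$ be the law used at the last renewal, which all agents know, and set

$$\theta=\eta|J|\langle\bar q,g_k\rangle,\qquad\Lambda=m\eta^2W^2+\eta\sqrt{mW\ln T}+\eta\ln T.$$

By (2), both $q_{k-1}$ and $q_k$ are within $\eta W$ of $\bar q$. Under either law, the mean of $V$ is thus within $m\eta^2W^2$ of $\theta$. Its summands lie in $[0,\eta]$, and its variance is at most $m\eta^2W/4$. By (5), the test is calibrated.

Each term of $\Lambda$ is $O(\omega)$. For the first two this follows from $W\le2/\omega$ and $\eta^2\ln T=\omega^3$. For the third it follows from $\eta\ln^2T=O(1)$. Hence the second term in (7) is $O(\rho T\omega)$.

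For the first term, compare $q_{k-1}$ with $p_k$ in (4). The exponent of $q_{k-1}$ omits at most $n$ slots of each agent's costs, and each is weighted by $1/n$. Therefore $d_{\rm TV}(q_{k-1},p_k)\le\eta n$. Combining (3), (4) and (7),

$$\mathbb ER_T=O\Big(\frac{\ln T}\eta+\eta T+\rho T\eta^{2/3}\ln^{1/3}T\Big). \tag{8}$$

The choice $\eta=\min\{\sqrt{\ln T/T},\ (\ln T)^{2/5}(\rho T)^{-3/5}\}$ completes the proof. ∎

### B. Plan and Veto via a Collector

A local tester may veto because of costs that are cancelled elsewhere in the team. A collector sees the total cost, so it vetoes often only when there is a real trend. The next algorithm follows recent trends slightly faster than exponential weights does, and the resulting gain pays for the vetoes.

**Theorem 3.** *In Type 2, there is an algorithm with $\mathbb ER_T=O(\sqrt T\ln^2T)$ against every adaptive environment.*

*Proof.* Let $\eta=1/(\sqrt T\ln T)$, and let $W=2^{\bar l}$ be the largest power of two with $2\eta W\le1$. Pad the horizon so that $W$ divides $K$. Set $\eta_l=\eta(2-l/\bar l)$ for $0\le l\le\bar l$.

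An interval of level $l$ is a set of $2^l$ consecutive slots starting at a multiple of $2^l$. Write $\ell_I=\sum_{k\in I}\ell_k$. For $I$ of level $\bar l$, let $q_I\propto\exp(-\eta\sum_{k<\min I}\ell_k)$. If $I$ has level $l+1$, with left half $I'$ and right half $I''$, set

$$q_{I'}=q_I,\qquad q_{I''}=q_I^{\,\eta_{l+1}\ell_{I'}}. \tag{9}$$

Finally, let $q_k=q_{\{k\}}$, and let $\operatorname{var}_I$ be the variance of $\ell_I$ under $q_I$.

For $0\le\tau\le2\eta$, the density of $q_I^{\tau\ell_I}$ relative to $q_I$ lies in $[1/e,e]$. The variance of $\ell_I$ under this tilt therefore lies between $\operatorname{var}_I/e$ and $e\operatorname{var}_I$. The derivative of the tilted mean with respect to $\tau$ is minus this variance.

*The gain.* Define

$$\Psi_I(\tau)=-\frac1\tau\ln\langle q_I,e^{-\tau\ell_I}\rangle=\int_0^1\langle q_I^{u\tau\ell_I},\ell_I\rangle\,du.$$

Then $\Psi_I'\le-\operatorname{var}_I/(2e)$ on $(0,2\eta]$. For $I$ of level $l<\bar l$, it follows that

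$$\Psi_I(\eta_l)\le\Psi_I(\eta_{l+1})-\frac{\eta}{2e\bar l}\operatorname{var}_I.$$

For $I$ of level $l+1$, equation (9) gives $\Psi_{I'}(\eta_{l+1})+\Psi_{I''}(\eta_{l+1})=\Psi_I(\eta_{l+1})$. Apply (3) at level $0$, use these two relations to climb the levels, and apply (4) at level $\bar l$. This yields

$$\sum_k\langle q_k,\ell_k\rangle-\min_{\mathcal N}\sum_k\ell_k\le\frac{\ln|\mathcal N|}\eta+\frac{\eta K}4-\frac\eta{2e\bar l}\sum_{I:\ \text{level}<\bar l}\operatorname{var}_I. \tag{10}$$

If $\gcd(k,W)=2^l$, the exponents of $q_{k-1}$ and $q_k$ differ only in the coefficients of the last $2^l$ slots. Each such coefficient lies in $[0,2\eta]$, so $d_{\rm TV}(q_{k-1},q_k)\le2\eta2^l$. Replacing $q_k$ by $q_{k-1}$ in (10) thus adds at most $2\eta K(\bar l+1)$.

*The tests.* A test slot $k$ is the first slot of the right half $I''$ of a unique interval $I$. Let $I$ have level $l+1$. The slot begins with a collection, and the informed agent is the tester. Let $J$ consist of the rounds in slots $k+1,\dots,k+2^l$. Their current target law is $q_I=q_{I'}$, and we take $w=\eta_{l+1}\ell_{I'}$. By (9), the final target law of every slot $k'+1$ is then $q_{k'}$, as required.

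Let $\theta$ be the mean of $V$ under $q_{I'}$, and put $\nu^2=4m\eta^22^l\operatorname{var}_{I'}$. Under $q_{I'}$, the variance of $V$ is at most $\nu^2$. Under $q_{I''}$, its variance is at most $e\nu^2$ and its mean is at least $\theta-e\nu^2$. By (5), the test is calibrated with

$$\Lambda=3\nu^2+4\nu\sqrt{\ln T}+2\eta2^l\ln T.$$

Since $\min\{1,\nu^2\}\le\nu$, its contribution to (7) is

$$O\Big(\eta\sqrt{2^l\operatorname{var}_{I'}\ln T}+\eta2^l\ln T\Big)\le mLD\,\frac\eta{2e\bar l}\operatorname{var}_{I'}+O(\eta2^l\,\bar l\ln T),$$

by the arithmetic-geometric mean inequality. The variance terms are cancelled by (10), because different tests use different intervals $I'$. There are at most $K/2^l$ tests for each $l$, so the remaining terms total $O(\eta K\bar l^2\ln T)$.

Finally, $K/W\le4\eta K$ and $\bar l=O(\ln T)$. Thus (7) gives $\mathbb ER_T=O(\ln T/\eta+\eta T\ln^3T)=O(\sqrt T\ln^2T)$. ∎

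### C. Upper Bounds via Scheduled Meetings

The remaining upper bounds adapt the familiar ideas of blocking [11] and lazy sampling [17].

**Proposition 4.** *A deterministic algorithm has regret $O(\sqrt T)$ in Type 1, and $O(\sqrt T+\rho^{1/3}T^{2/3})$ in Types 2–4. In Types 2–4, a randomized algorithm has expected regret $O(\sqrt{T\ln T})$ against oblivious environments.*

*Proof.* Use blocks of $W\ge n^2$ rounds, with all agents playing $z_b$ in block $b$. Let $G_b$ be the sum over that block of subgradients of $f_t$ at $z_b$. A meeting in block $b+1$ makes $G_b$ known to all, and $z_{b+2}$ is the projection of $z_b-\eta G_b$ onto $\chi$.

These are two interleaved copies of online gradient descent with gradients bounded by $LW$. With a suitable $\eta$, their regret is $O(\sqrt{WT})$ [22]. In Type 1 the meetings are free, and we take $W=n^2$. Otherwise they cost $O(\rho T/W)$, and we take $W=n^2+\lceil(\rho^2T)^{1/3}\rceil$.

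For the last claim, use slots and the laws $p_k$ in (4), with $\eta=\sqrt{\ln T/T}$. The agents hold a common point, initially drawn from $p_0$. In each slot $k\ge1$, a shared coin calls a meeting with probability $\eta$. After a meeting, the point for the next slot is drawn from $(p_k-(1-\eta)p_{k-1})/\eta$. This is a distribution because $p_k\ge e^{-\eta}p_{k-1}$.

Since the costs are fixed in advance, induction shows that the point in slot $k+1$ has law $p_k$. By (2)–(4), the expected regret, including meetings, is $O(\ln T/\eta+\eta T)$. ∎

### D. Lower Bounds

**Theorem 5.** *The minimax regret is*

*(a) $\Omega((\rho T)^{3/5})$ in Type 3, against adaptive environments;*

*(b) $\Omega(\rho^{1/3}T^{2/3})$ in Type 4, against adaptive environments;*

*(c) $\Omega(\rho^{1/3}T^{2/3})$ in Types 2–4, for deterministic algorithms;*

*(d) $\Omega(\sqrt T)$ in every type and $\Omega(T)$ in Type 5, against oblivious environments.*

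*Proof.* Given $x_0\in\chi$, Lemma 9 reduces the problem to a scalar game. The environment chooses $u_t,v_t\in[-1,1]$. Agent 1 observes $u_t$, agent 2 observes $v_t$, and the other agents have fixed costs. The decision $x_{2,t}$ determines a number $a_t\in[-1,1]$. With $\gamma_t=u_t+v_t$, the regret $R_{2,T}$ is at least a positive constant times

$$\widetilde R=\Big|\sum_t\gamma_t\Big|-\sum_t\gamma_ta_t+\kappa\,\#\{t:\text{some agent is away in round }t\}. \tag{11}$$

Here $\kappa\le1$ is a positive constant times $\rho$, and whether an agent is *away* depends only on its own position. A link outside $\mathcal G_{\rm f}(x_0)$ requires one of its endpoints to be away. A link outside $\mathcal G_{\rm v}(x_0)$ requires its receiver to be away. We relabel the agents as convenient.

*Part (d).* Take $v_t=0$ and independent uniform signs $u_t$. Then $\mathbb E\widetilde R\ge\mathbb E|\sum_tu_t|=\Omega(\sqrt T)$. In Type 5, put agent 1 inside a closed proper subset of $\mathcal G_{\rm m}$ and agent 2 outside it. Take $v_t=0$ and $u_t=\sigma$ for a single uniform sign $\sigma$. The $a_t$ are independent of $\sigma$, so $\mathbb E\widetilde R\ge T$.

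For the other parts, the environment plays consecutive *runs* of at most $H$ rounds. Fix $\eta>0$ with $\eta H\le1/4$. At the start of a run, let $\mu$ be $\eta$ times the sum of all earlier $\gamma_t$. If $|\mu|>1$, or if $\lfloor T/H\rfloor$ runs have been played, the environment sets $u_t=v_t=0$ from then on. The *score* of a run is

$$Z=\frac\eta2\Big(\sum_t\gamma_t\Big)^2-\sum_t\gamma_t(a_t-\mu)+\kappa\,\mathbf 1\{\text{some agent is away during the run}\},$$

with sums over the run. Suppose each run has expected score at least $z>0$, given the past and all of the agents' random bits. Lemma 10 then gives

$$\mathbb E\widetilde R\ge\min\Big\{z\lfloor T/H\rfloor,\ \frac3{8\eta}\Big\}. \tag{12}$$

We condition in this way below, so the agents are deterministic within a run.

*Part (a).* Choose $x_0$ such that $\mathcal G_{\rm f}(x_0)$ has disjoint closed sets $S_1\ni1$ and $S_2\ni2$. Let $S_0$ contain the remaining agents. A run ends after $H$ rounds or after the first round in which some agent is away.

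Number the rounds of the run from $1$, and define

$$s_t=\sum_{t'\le t}(a_{t'}-\mu),\qquad\psi(s)=\sqrt{s^2+H}.$$

Then $|\psi'|\le1$ and $\psi''\le H^{-1/2}$. The environment chooses one of five scenarios.

| Scenario | $u_t$ | $v_t$ |
|---|---|---|
| Real, $\sigma=\pm1$ | $\sigma$ | $-\psi'(s_{t-1})$ |
| Decoy, $\sigma=\pm1$ | $\sigma$ | $-\sigma$ |
| Decoy $0$ | $\psi'(s_{t-1})$ | $-\psi'(s_{t-1})$ |

Set $\eta=8H^{-3/2}$ and $\alpha=\kappa/(16\sqrt H)$. Each real scenario has probability $\alpha/2$, and each decoy has probability $(1-\alpha)/3\ge1/4$.

In a decoy, $\gamma_t=0$. The score is therefore $\kappa$ if some agent is away, and $0$ otherwise.

In a real run of length $\tau$, Taylor's theorem and $|s_t-s_{t-1}|\le2$ give

$$\sum_{t\le\tau}\psi'(s_{t-1})(s_t-s_{t-1})\ge\psi(s_\tau)-\psi(0)-\frac{2\tau}{\sqrt H}\ge|s_\tau|-3\sqrt H.$$

Hence $\sum_t\gamma_t(a_t-\mu)\le\sigma s_\tau-|s_\tau|+3\sqrt H\le3\sqrt H$. Whatever the agents do, a real run has

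$$Z\ge\frac\eta2\Big(\sum_t\gamma_t\Big)^2-3\sqrt H. \tag{13}$$

Suppose first that some agent is away in at least one decoy. Then

$$\mathbb EZ\ge\frac\kappa4-3\alpha\sqrt H=\frac\kappa{16}.$$

Suppose instead that no agent is away in any decoy. We claim that in real scenario $\sigma$, the agents of $S_0\cup S_1$ have the same observations as in decoy $\sigma$, while those of $S_0\cup S_2$ have the same observations as in decoy $0$.

Assume this holds before round $t$. Each agent then makes the same decision as in its corresponding decoy, so nobody is away. Consequently no link leaves $S_1$ or $S_2$, either in the real run or in the decoys. The values $u_t$ and $v_t$ also agree with those in the respective decoys. Thus both groups receive the same costs and messages as in their decoys, which proves the claim by induction.

It follows that both real runs last $H$ rounds and have the same sequence $v_t$. Their sums $\sum_t\gamma_t$ equal $\pm H+\sum_tv_t$, and the average of the two squares is at least $H^2$. By (13),

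$$\mathbb EZ\ge\alpha\Big(\frac{\eta H^2}2-3\sqrt H\Big)=\alpha\sqrt H=\frac\kappa{16}.$$

In both cases (12) applies with $z=\kappa/16$, provided $H\ge1024$ so that $\eta H\le1/4$. We obtain

$$\mathbb E\widetilde R\ge\min\Big\{\frac\kappa{16}\lfloor T/H\rfloor,\ \frac3{64}H^{3/2}\Big\}.$$

The choice $H=\lceil(\kappa T)^{2/5}\rceil$ gives (a). If this value is below $1024$, then $(\rho T)^{3/5}=O(1)$ and (d) suffices.

*Part (b).* Choose $x_0$ and a closed proper subset $S$ of $\mathcal G_{\rm v}(x_0)$, with $1\in S$ and $2\notin S$. Set $\eta=2\kappa/H^2$. In each run take $u_t=\sigma$, a fresh uniform sign, and $v_t=0$. End the run after $H$ rounds or after the first round in which an agent outside $S$ is away.

No message leaves $S$ before the last round of the run. The length of the run and its decisions $a_t$ are therefore independent of $\sigma$, and the middle term of $Z$ has mean zero. Thus $\mathbb EZ\ge\min\{\kappa,\eta H^2/2\}=\kappa$.

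For $H=\lceil(\kappa^2T)^{1/3}\rceil\ge8$, inequality (12) gives $\Omega(\kappa^{1/3}T^{2/3})$. If this value of $H$ is below $8$, then $\kappa^{1/3}T^{2/3}=O(\sqrt T)$ and (d) suffices.

*Part (c).* Choose $x_0$ and a closed proper subset $S$ of $\mathcal G_{\rm f}(x_0)$, with $1\in S$ and $2\notin S$. Take $\eta$ and $H$ as in (b), and end runs as in (a). The environment can compute $a_t$ in advance. It takes $u_t=\sigma$ and $v_t=-\operatorname{sign}(a_t-\mu)$, so that $\gamma_t(a_t-\mu)\le0$ and $Z\ge0$.

If some agent is away for one of the two signs, then $\mathbb EZ\ge\kappa/2$. Otherwise both runs last $H$ rounds and have the same sequence $v_t$, so $\mathbb EZ\ge\eta H^2/2=\kappa$. We conclude as in (b). ∎

Part (a) explains the difference between Types 2 and 3. Without a collector, no agent can tell a real trend from one that is cancelled elsewhere. The team must then either pay for false alarms or miss the real trends.

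## V. Example: Formation Acquisition with Limited Radio Range

Consider the formation in [1], with eight planar robots equally spaced on a circle of radius $0.4$. Take

$$Y_i=[-1,1]^2,\qquad\chi=[-0.6,0.6]^2,\qquad h_i(x,y)=\tfrac12\|x-y-c_i\|^2.$$

Fix $\rho$, allow arbitrary convex Lipschitz costs, and let robots communicate within distance $r$.

If $r\ge0.8\sin(\pi/8)$, the formation is connected and the minimax regret is of order $\sqrt T$. For every smaller $r$, the free graphs are empty and the visit graphs are complete. The regret against an adaptive environment is then $T^{3/5}$ up to logarithmic factors, while every deterministic algorithm has worst-case regret $\Omega(T^{2/3})$.

All four exponents already occur for two robots on a line. Let $\chi=[0,1]$, with stations $x$ and $x+3$, and let $Y_1=[0,3/2]$ and $Y_2=[5/2,4]$.

| Range | $r\ge3$ | $5/2\le r<3$ | $1\le r<5/2$ | $r<1$ |
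|---|---|---|---|---|
| Type | 1 | 3 | 4 | 5 |
| Exponent | $1/2$ | $3/5$ | $2/3$ | $1$ |

The same model describes event-triggered communication on any fixed strongly connected graph. Let $y_i\in\{0,1\}$ indicate a transmission, set $h_i=y_i$, and take $C_{ij}=\{1\}\times\{0,1\}$ on the arcs of the graph. This is Type 3. If listening also has a cost, so that $C_{ij}=\{(1,1)\}$, it is Type 4.

In the Type 3 case we can separate transmissions from the rest of the regret. With $\eta=\sqrt{\ln T/T}$, the proofs of Theorem 2 and Lemma 8 give unpenalized regret $O(\sqrt{T\ln T})$ using $O((T\ln T)^{2/3})$ transmissions in expectation.

Conversely, unpenalized regret $O(\sqrt T)$ against adaptive environments requires $\Omega(T^{2/3})$ expected transmissions in the worst case. This follows from Theorem 5(a) with $\rho$ a large multiple of $T^{-1/6}$. Deterministic algorithms require $\Omega(T)$ transmissions, by Theorem 5(c) with $\rho$ a large multiple of $T^{-1/2}$.

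## VI. Conclusion

When agents create their own links, the order of the social regret is determined by which links are free, which can be opened by the sender alone, and which require an appointment. These distinctions give four exponents against adaptive environments. The exponent $3/5$ governs both disconnected robot formations and event-triggered communication.

The entries marked † leave logarithmic gaps, and we have not optimized the dependence on $n$ or $d$. Our randomized algorithms exchange cost tables on a net, and Algorithm 1 may move the formation a long way in each round. The lower bounds remain valid under limits on bandwidth and speed. Whether the same upper bounds hold under such limits is open.

## VII. Appendix

**Lemma 6.** *Suppose all agents play a common point $X_t$ in each round. Each of the following can be done in $n^2$ rounds.*

*(i) Meeting. In Types 1–4, every agent learns what all agents knew at the start. In Type 1 there is no penalty.*

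*(ii) Collection. In Type 2, one agent, whose identity is known to all, learns this information at no penalty.*

*(iii) Veto broadcast. In Types 2 and 3, a designated agent conveys one bit to everyone, at no penalty if the bit is $0$.*

*The positions in round $t$ depend only on the points played up to round $t$ and, in (iii), on the source and the bit.*

*Proof.* To activate an arc, its endpoints take a pair of positions that witnesses the arc, chosen by a fixed rule. All other agents stay at stations.

For (i) and (ii), use $\mathcal G_{\rm f}(X_t)$ when the procedure is to be free, and $\mathcal G_{\rm m}$ otherwise. Let $U_j$ be the set of agents whose information has reached $j$ along activated arcs, initially $\{j\}$. In each round, activate the first arc $(i,j)$ with $U_i\not\subseteq U_j$. Every agent can compute this schedule.

Each activation increases $\sum_j|U_j|$, which lies between $n$ and $n^2$. In some round, therefore, no such arc exists. The sets $U_j$ are then nondecreasing along every arc, so every collector of the current graph has all the information.

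For (iii), let $U$ initially contain only the source. In each round, choose an arc $(i,j)$ of $\mathcal G_{\rm v}(X_t)$ leaving $U$, and add $j$ to $U$. Agent $j$ takes its witnessing position, which is a station. If the bit is $1$, agent $i$ takes its own witnessing position and announces the veto. Otherwise it stays at a station, and $j$ infers $0$ from the absence of an announcement. After $n-1$ rounds everyone knows the bit. ∎

**Lemma 7.** *Let $P$ be a distribution on a finite set and let $V$ be a function on that set. Suppose $\Lambda\ge0$, $P(V>\theta+\Lambda)\le\epsilon$ and $P^V(V<\theta-\Lambda)\le\epsilon$. Accept a sample from $P$ with probability $\min\{1,e^{\theta-\Lambda-V}\}$. Then the rejection probability is at most $2\Lambda+\epsilon$, and the law given acceptance is within $\epsilon$ of $P^V$ in total variation.*

*Proof.* When $V\le\theta+\Lambda$, the rejection probability is at most $1-e^{-2\Lambda}\le2\Lambda$. This gives the first claim.

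The law given acceptance is proportional to $P^V\min\{1,e^{V-\theta+\Lambda}\}$, and the normalizing constant is at most one. It therefore dominates $P^V$ on the set $\{V\ge\theta-\Lambda\}$, which has $P^V$-probability at least $1-\epsilon$. ∎

**Lemma 8.** *If all tests in Algorithm 1 are calibrated, then (7) holds.*

*Proof.* Fix the environment's random bits. Consider an *ideal process* in which the entries in $J$ are also redrawn from $q^w$ after an acceptance, at no penalty.

We claim that, given all decisions before slot $k$, the unplayed entries of the ideal process are independent with their target laws. Suppose this holds at slot $k$. The decisions during that slot depend only on its own entries and the veto bit. The bit depends only on a fresh coin and the old entries in $J$, which are discarded. The entries that are redrawn or renewed have their new target laws. This proves the claim by induction.

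Within a slot, the veto bit is conditionally independent of that slot's entries, and by Lemma 6 the positions do not reveal later entries of the slot. For $t$ in slot $k\ge1$, the point $X_t$ thus has law $q_{k-1}$ given all earlier decisions. These decisions determine $f_t$, so

$$\mathbb Ef_t(X_t)=\mathbb E\langle q_{k-1},f_t\rangle.$$

Penalties occur only in slots with a renewal or a veto, and each such slot costs at most $m\rho h_{\max}$. By Lemma 7, a veto has conditional probability at most $\min\{1,2\Lambda\}+T^{-2}$. Slot $0$ and the use of the net each cost $O(1)$. This proves (7) for the ideal process.

Now let process $k$ be ideal before slot $k$ and follow Algorithm 1 from then on. Processes $k$ and $k+1$ differ only in the entries of $J$ left after slot $k$. Condition on the earlier decisions, the entries outside $J$, and the veto bit. The two laws of the entries in $J$ agree after a veto, and by Lemma 7 they are within $T^{-2}$ after an acceptance. Both processes then evolve by the same rule.

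Summing over $k$, the sequences of decisions and costs in the actual and ideal processes are within $KT^{-2}=O(1/T)$ in total variation. Since $|R_T|=O(T)$, their expected regrets differ by $O(1)$. ∎

**Lemma 9.** *For every $x_0\in\chi$, there are admissible costs and a definition of "away" for which the reduction (11) and the stated conditions on links hold.*

*Proof.* If $(i,j)$ is not an arc of $\mathcal G_{\rm f}(x_0)$, then $\max\{h_i(x_0,y_i),h_j(x_0,y_j)\}$ is positive on $C_{ij}$. If it is not an arc of $\mathcal G_{\rm v}(x_0)$, then $h_j(x_0,y_j)$ is positive there. By compactness, these functions have a common lower bound $2\delta>0$. Call agent $i$ *away* if $h_i(x_0,y_{i,t})\ge2\delta$. The conditions on links follow.

By uniform continuity, choose $\epsilon>0$ such that $|h_i(x,y)-h_i(x_0,y)|\le\delta$ for all $i$ and $y$ whenever $\|x-x_0\|\le2\epsilon$. Choose a segment

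$$\Sigma=\{\bar x+s\xi:|s|\le\beta\}\subset\chi,\qquad\|\xi\|=1,\quad\beta>0,$$

all of whose points lie within $\epsilon$ of $x_0$. Set

$$f_{i,t}(x)=\frac L2\operatorname{dist}(x,\Sigma)-\frac L4\big(u_t\mathbf 1\{i=1\}+v_t\mathbf 1\{i=2\}\big)\langle\xi,x-\bar x\rangle.$$

These costs are convex and $L$-Lipschitz. Let $\bar x+a_t\beta\xi$ be the projection of $x_{2,t}$ onto $\Sigma$. Since $|\gamma_t|\le2\le n$,

$$f_t(x_{2,t})\ge\frac L4\operatorname{dist}(x_{2,t},\Sigma)-\frac{L\beta}{4n}\gamma_ta_t,\qquad\min_\chi\sum_tf_t\le-\frac{L\beta}{4n}\Big|\sum_t\gamma_t\Big|.$$

Suppose agent $i$ is away in round $t$. If $\|x_{2,t}-x_0\|>2\epsilon$, the distance term is at least $L\epsilon/4$. Otherwise $h_i(x_{2,t},y_{i,t})\ge\delta$, and the penalty in (6) is at least $\rho\delta/n$. Hence

$$R_{2,T}\ge\frac{L\beta}{4n}\widetilde R,\qquad\text{with}\quad\kappa=\rho\min\Big\{1,\frac{n\epsilon}\beta,\frac{4\delta}{L\beta}\Big\}.\qquad∎$$

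**Lemma 10.** *If $\eta H\le1/4$ and each run has conditional expected score at least $z$, then (12) holds.*

*Proof.* Let $\Gamma$ be the sum of all $\gamma_t$, and let $Q$ be the number of runs played. A run with sum $\Delta$ increases $\frac\eta2(\text{running sum})^2$ by $\mu\Delta+\frac\eta2\Delta^2$. Adding the scores therefore gives

$$\widetilde R\ge\sum_{\rm runs}Z+|\Gamma|-\frac\eta2\Gamma^2.$$

The expected sum of the scores is at least $z\,\mathbb EQ$. The stopping rule ensures that $\eta|\Gamma|\le1+2\eta H\le3/2$, so $|\Gamma|-\frac\eta2\Gamma^2\ge0$. If $Q<\lfloor T/H\rfloor$, then also $\eta|\Gamma|>1$, and $|\Gamma|-\frac\eta2\Gamma^2\ge3/(8\eta)$. In either case $zQ+|\Gamma|-\frac\eta2\Gamma^2$ is at least the right side of (12). ∎
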